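\documentclass[draftclsnofoot]{IEEEtran}
\onecolumn
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\covol}{\mathrm{covol}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\nn}{\mathfrak{n}}

\begin{document}
\title{Gaussian integrals on the space of lattices\\ (the distance between two random lattices)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Riemannian distance between two independent Haar-random lattices of covolume one in $\R^n$ is determined up to an additive error $O(\log n)$, with probability $1-O(e^{-n})$. It is asymptotic to $\sqrt{3n}\log n$, and it attains the lower bound imposed by volume. The high-rank asymptotics of Gaussian integrals over the space of lattices are found in closed form, for a random centre and $n\sigma^2\ge1$, and they exhibit a phase transition. The main tool is a mean value inequality for conjugacy classes of $\GL(n)$, with explicit dependence on $n$.
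\end{abstract}

\section{Introduction}
This paper studies the Gaussian integrals
$$
Z_X(\sigma,L)=\int_X e^{-d^2(L,L')/2\sigma^2}\,\vol(dL')\hspace{1cm}\sigma>0\text{ and }L\in X
$$
where $X$ is the space of lattices of covolume one in $\R^n$, up to isometry. This is the quotient by $\GL(n,\Z)$ of the symmetric space $M=\mathrm{SL}(n,\R)/\mathrm{SO}(n)$, with the affine-invariant metric of positive-definite matrices. The same integral over $M$, denoted $Z(\sigma)$, normalises the Riemannian Gaussian distributions used in statistics~\cite{stat}. Said~\cite{said} found its high-rank limit, for fixed $t=n\sigma^2$, by reduction to the complex case.

That limit describes the growth of volume in $M$. It cannot hold on $X$ for arbitrarily large $\sigma$, because $X$ has finite volume. It will be shown that, for a random centre $L$, it holds for as long as the volume of $X$ allows, which is up to $t\sim6\log n$. The transition point gives the size of the space of lattices: two independent random lattices satisfy, with probability $1-O(e^{-n})$,
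\begin{equation}\label{eq:intro}
\frac{d^2(L,L')}{n}=3\ell^2+\frac{\pi^2}{3}-\frac{2\zeta(3)}{3\ell}+O(\ell^{-4})\hspace{1cm}\ell=\log\frac{n}{2\pi e^{3/2}}
\end{equation}

Much is known about the short vectors and sublattices of one random lattice in high dimension, through the mean value formulas of Siegel and Rogers~\cite{siegel,rogers,sw,klartag}. These concern fewer than $n$ independent vectors, whereas a linear map between two lattices involves a whole basis. Worst-case bounds for a related distance, the lattice distortion, are given in~\cite{bds}. In another direction, typical distances are known to attain the volume bound in Ramanujan graphs~\cite{lp}, and in families of quotients satisfying the Sarnak--Xue density hypothesis~\cite{sx,gk} (see~\cite{ab,lutsko,fhr} for recent density and trace formula estimates). There, the ambient group is fixed, and constants may depend on it. No result of this kind seems to have been available as the rank tends to infinity.

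The proof uses the second moment method, as in~\cite{sx,gk}. This leads to the geometric side of the trace formula for $\GL(n)$. The volumes involved are of size $n^{\pm cn^2}$, and all conjugacy classes, including the degenerate ones, will be estimated with a total loss of only $n^{Cn}$. A spectral gap of order $n^2$ turns this loss into an error $O(\log n)$ in the distance. Both lattices are taken at random, and the error is not claimed to be optimal.

Section~\ref{sec:volumes} fixes notation and computes volumes in $M$. Section~\ref{sec:main} states the main results, Propositions~\ref{prop:distance} and~\ref{prop:gauss}. Section~\ref{sec:mean} states the mean value inequality and the second moment estimate on which they rest. Section~\ref{sec:proofs} contains all the proofs.

\section{Gaussian integrals and volumes}\label{sec:volumes}
Throughout, $n$ is sufficiently large. The letters $C,c$ denote positive absolute constants which may change from line to line, and all implied constants are absolute.

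Let $G=\{g\in\GL(n,\R):|\det g|=1\}$ and $K=\mathrm{O}(n)$. Then $M=K\backslash G$ and $X=K\backslash G/\GL(n,\Z)$. A random lattice is drawn from the invariant probability measure on $G/\GL(n,\Z)$. Let $\mathfrak a\subset\R^n$ be the hyperplane $\sum a_i=0$, and $\mathfrak a_+$ its cone of decreasing vectors. If $a(g)\in\mathfrak a_+$ lists the logarithms of the singular values of $g$, then, in the normalisation of~\cite{said},
$$
d(L,L')=\min\{|T|:T\in G,\ TL=L'\}\hspace{1cm}|g|=2\Vert a(g)\Vert
$$
where $\Vert\cdot\Vert$ is the Euclidean norm. Put
$$
\rho(a)=\frac12\sum_{i<j}(a_i-a_j)\hspace{0.8cm}S(a)=\sum_{i<j}\log|2\sinh(a_i-a_j)|\hspace{0.8cm}\omega_n=\prod_{j=1}^n\frac{2\pi^{j/2}}{\Gamma(j/2)}
$$
As a vector, $\rho_i=(n+1-2i)/2$, so $\Vert\rho\Vert^2=n(n^2-1)/12$. On $\mathfrak a_+$, the function $S$ is concave and $S\le2\rho$. The constant $\omega_n$ is the volume of $K$, and Stirling's formula gives $\log\omega_n^2=-n^2\ell/2+O(n\log n)$.

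The Haar measure $|\det g|^{-n}\prod dg_{ij}$ of $\GL(n,\R)$ is the product of $d\log|\det g|$ and a Haar measure $dg$ on $G$. For the latter, $G/\GL(n,\Z)$ has volume $\xi=\zeta(2)\cdots\zeta(n)\in[1,3]$~\cite{siegel}. Thus, for fixed $L$, random $L'$ and $f\ge0$,
\begin{equation}\label{eq:first}
\E\sum_{T:\,TL=L'}f(T)=\frac1\xi\int_Gf(g)\,dg
\end{equation}
When $f$ is bi-$K$-invariant, the singular value and QR decompositions give
\begin{equation}\label{eq:cartan}
\int_Gf(g)\,dg=2^{-n}\omega_n^2\int_{\mathfrak a_+}f(e^a)\,e^{S(a)}da=\omega_n\int_{\mathfrak a}\int f(e^a+Y)\,e^{\rho(a)}\,dY\,da
\end{equation}
Here $e^a$ is diagonal, $Y$ is strictly upper triangular, and $da=da_1\cdots da_{n-1}$.

Let $v(R)$ be the volume of a ball of radius $R$ in $M$, divided by $\vol(X)$. Since $-1$ acts trivially on $M$, one has $v(R)=(2\xi)^{-1}\int_{|g|\le R}dg$. Define $R_n$ by $v(R_n)=1$. These quantities will be expressed through
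$$
\varphi(s)=\frac s6+\int_0^1(1-x)\log(1-e^{-sx})\,dx=\frac s6-\frac{\zeta(2)}s+\frac{\zeta(3)-\mathrm{Li}_3(e^{-s})}{s^2}
$$
and the positive numbers $s_n,r_n$ defined by
\begin{equation}\label{eq:rn}
\frac{s_n}3-\frac{\zeta(3)}{s_n^2}=\ell\hspace{1.5cm}r_n^2=\frac n3\left(s_n^2+\pi^2-\frac{12\zeta(3)}{s_n}\right)
\end{equation}

\begin{proposition}\label{prop:volume}
Let $1/2\le s\le\log^2n$, $\sigma^2=2s/n$ and $R(s)=(2ns^2\varphi'(s))^{1/2}$. Then
\begin{align}
\log\big(Z(\sigma)/\vol(X)\big)&=\tfrac12n^2\big(\varphi(s)-\ell\big)+O(n\log n)\label{eq:Z}\\
\log v(R(s))&=\tfrac12n^2\big(\varphi(s)+s\varphi'(s)-\ell\big)+O(n\log n)\label{eq:v}
\end{align}
Moreover, $\log v(r_n)=O(n\log n)$ and $R_n=r_n+o(1)\sim\sqrt{3n}\log n$. Finally, for $1\le R\le R_n$, the set
$$
B_R=\{g\in G:|g|\le R\text{ and }\max_i|a_i(g)|\le7\log n\}
$$
has Haar measure at least $n^{-Cn}v(R)$.
\end{proposition}
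Formula (\ref{eq:Z}) is the limit found in~\cite{said}, with an error estimate which allows $t=2s$ to grow with $n$.\\[0.1cm]
\textbf{Remark:} the function $\varphi$ corresponds to a linear term $t/12$ in the type $A$ formula of~\cite{said}. The value $t/3$ printed there results from computing the norm of $\rho$ before projecting onto $\mathfrak a$.

\section{The high-rank limit on the space of lattices}\label{sec:main}
A ball of $X$ is the image of a ball of $M$, so its radius must be at least about $R_n$ if it is to contain most of $X$. The main result is that this radius suffices.

\begin{proposition}\label{prop:distance}
Let $L,L'$ be independent random lattices. With probability at least $1-Ce^{-n}$,
\begin{equation}\label{eq:main}
r_n-1\le d(L,L')\le r_n+C\log n
\end{equation}
and every map $T$ which achieves $d(L,L')$ satisfies $\Vert a(T)-(3\log n/n)\rho\Vert=o(\sqrt n\log n)$.
\end{proposition}
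Expanding (\ref{eq:rn}) gives (\ref{eq:intro}). By the last assertion, the singular values of an optimal map are asymptotically spread over $[n^{-3/2},n^{3/2}]$, uniformly on the logarithmic scale.

\begin{proposition}\label{prop:gauss}
With probability at least $1-Ce^{-n}$, a random lattice $L$ has the following properties. For every $R\ge1$,
\begin{equation}\label{eq:balls}
n^{-Cn}\min\{v(R),1\}\le\frac{\vol\{L'\in X:d(L,L')\le R\}}{\vol(X)}\le\min\{v(R),1\}
\end{equation}
For every $\sigma$ such that $t=n\sigma^2\ge1$,
\begin{equation}\label{eq:transition}
\frac2{n^2}\log\frac{Z_X(\sigma,L)}{\vol(X)}=O\!\left(\frac{\log n}n\right)+\begin{cases}\varphi(t/2)-\ell&\text{if }t\le2s_n\\ -r_n^2/(nt)&\text{if }t\ge2s_n\end{cases}
\end{equation}
\end{proposition}
Below $t=2s_n\sim6\log n$, the asymptotics are those of the symmetric space. Above it, they are those of a space in which all distances are equal to $r_n$.

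\section{A mean value inequality}\label{sec:mean}
Let $\GL(L)=\{\gamma\in G:\gamma L=L\}$, and let $\Omega$ be the event that $L$ has covering radius at most $n$. By Siegel's formula, the dual lattice has a non-zero vector of norm at most $1$ with probability at most $e^{-n}$. The covering radius times the minimum of the dual lattice is at most $n/2$~\cite{bana}. Therefore $\PP(\Omega)\ge1-e^{-n}$.

A conjugacy class $\OO\subset G$ is an adjoint orbit in $\mathfrak g=\mathfrak{gl}(n,\R)$. It carries the symplectic form
$$
\varpi([Y,\gamma],[Y',\gamma])=\tr(\gamma[Y,Y'])=\tr(Y[Y',\gamma])
$$
Let $\nu$ be the invariant measure whose density is the absolute Pfaffian of $\varpi$ (a unit mass if $\OO$ is a point).

\begin{proposition}\label{prop:mean}
For every conjugacy class $\OO\subset G$, and every measurable $F\ge0$ supported on matrices of operator norm at most $e^n$,
\begin{equation}\label{eq:mean}
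\E\Big[\mathbf 1_\Omega\sum_{\gamma\in\GL(L)\cap\OO}F(\gamma)\Big]\le n^{Cn}\int_\OO F\,d\nu
\end{equation}
\end{proposition}
The class need not be regular or semisimple. Summing over all classes will give the second moment estimate.

\begin{proposition}\label{prop:second}
Let $1\le R\le R_n$, and let $F(g)$ be the probability that $Tg\in B_R$, when $T$ is uniformly distributed in $B_R$. Then
$$
\E\Big[\mathbf 1_\Omega\sum_{\gamma\in\GL(L)}F(\gamma)\Big]\le n^{Cn}
$$
\end{proposition}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:volume}}
For $\theta\ge1$ and $x>0$, one has $\theta\le\sinh(\theta x)/\sinh x\le\theta e^{(\theta-1)x}$. Rescaling $a$ in (\ref{eq:cartan}) therefore gives
\begin{equation}\label{eq:growth}
\theta^{\dim M}\le v(\theta R)/v(R)\le\theta^{\dim M}e^{(\theta-1)\Vert\rho\Vert R}
\end{equation}
In particular, $v(R+n^{-2})\le Cv(R)$ for $R\ge1$.

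Let $Q=\{a\in\mathfrak a:n^{-3}\le a_i-a_{i+1}\le2n^{-3}\text{ for all }i\}$. For $a^*\in\mathfrak a_+$, the set $Q(a^*)=(1-n^{-3})a^*+n^{-3}Q$ has measure at least $n^{-Cn}$. If $\Psi$ is concave on $\mathfrak a_+$, with $\Psi\ge-n^3$ on $Q$ and $\Psi(a^*)\le n^3$, then $\Psi\ge\Psi(a^*)-2$ on $Q(a^*)$.

Apply this to $\Psi=S-n\Vert a\Vert^2/s$ at its maximum $\Phi(s)$, where $n^{-3}\le s\le n$. Concavity of $S$ also gives $\Psi\le\Phi(s)-n\Vert a-a^*\Vert^2/s$. Hence
\begin{equation}\label{eq:laplace}
\log\int_{\mathfrak a_+}e^{\beta\Psi(a)}da=\beta\Phi(s)+O(n\log n)\hspace{1cm}\beta=1,2
\end{equation}
As in~\cite{said}, $\Phi$ is read off from the complex case $\beta=2$, where Weyl's denominator formula yields~\cite{said,marino}
$$
\int_{\R^n}e^{2\Psi(a)}da=n!\left(\frac{\pi s}{2n}\right)^{n/2}e^{s(n^2-1)/6}\prod_{k=1}^{n-1}(1-e^{-sk/n})^{n-k}
$$
Comparing a monotone sum with an integral, $\Phi(s)=n^2\varphi(s)/2+O(n\log n)$. Now (\ref{eq:Z}) follows from (\ref{eq:cartan}) and (\ref{eq:laplace}) with $\beta=1$. Also, $\varphi$ is convex in $1/s$, being the limit of $2\Phi/n^2$. Equivalently, $\varphi+s\varphi'$ is non-decreasing.

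For $1\le R\le n$, let $a^*$ maximise $S$ on $\{a\in\mathfrak a_+:2\Vert a\Vert\le R\}$. Using $Q(a^*)$ with $\Psi=S$,
\begin{equation}\label{eq:vS}
\log v(R)=S(a^*)-n^2\ell/2+O(n\log n)
\end{equation}
Since $S$ increases under dilation, $2\Vert a^*\Vert=R$. There is a Lagrange multiplier $\theta>0$ such that, for all $b\in\R^n$,
\begin{equation}\label{eq:lagrange}
\theta\sum_ia_i^*b_i=\sum_{i<j}(b_i-b_j)\coth(a_i^*-a_j^*)
\end{equation}
Recall that $1\le\coth x\le1+1/x$ for $x>0$. The choices $b=\rho$ and $b=a^*$ give $n^{3/2}/R\le\theta\le3n^2$. Thus $a^*$ maximises $\Psi$ for $s=2n/\theta\in[n^{-3},n]$, and
$$
S(a^*)=\min_{n^{-3}\le s\le n}\big(\Phi(s)+nR^2/4s\big)
$$
Replace $\Phi$ by $n^2\varphi/2$. By convexity, the minimum is then attained at any $s$ in this range with $R(s)=R$. This proves (\ref{eq:v}), since $1/6\le\varphi'\le1/6+1/(2s)$ ensures $1\le R(s)\le n$.

As $s_n=3\ell+O(\ell^{-2})$, one has $e^{-s_n}=O(n^{-3})$. Therefore
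\begin{equation}\label{eq:critical}
\varphi(s_n)+s_n\varphi'(s_n)=\ell+O(n^{-3})\hspace{1cm}R(s_n)^2=r_n^2+O(n^{-2})
\end{equation}
By (\ref{eq:v}) and (\ref{eq:growth}), $\log v(r_n)=O(n\log n)$ and $\log(R_n/r_n)=O(\log n/n)$. Hence $R_n=r_n+o(1)$.

Finally, let $R\le R_n$, so that $\theta\ge n/(2\log n)$. Take $b_i=(a_i^*)^{2p-1}$ in (\ref{eq:lagrange}), with $p=\lceil\log n\rceil$. By H\"older's inequality, $\mu=(n^{-1}\sum(a_i^*)^{2p})^{1/2p}$ satisfies $\theta\mu^2\le n\mu+2pn$. Then $\mu\le4\log n$ and $\max|a_i^*|\le\sqrt e\,\mu\le7\log n$. Thus $e^a\in B_R$ for all $a\in Q(a^*)$, and the last assertion follows from (\ref{eq:cartan}) and (\ref{eq:vS}).

\subsection{Proof of Proposition \ref{prop:mean}}
The idea is to attach cyclic vectors to $\gamma$ before unfolding the expectation. For regular elements, this device is due to Jacquet and Zagier~\cite{jz}, and its link with zeta functions of orders is developed by Yun~\cite{yun}. Here, one vector is attached to each invariant factor.

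\subsubsection{Counting ideals}
For a monic $\chi\in\Z[x]$, let $A=\Z[x]/(\chi)$ and $\zeta_\chi(s)=\sum[A:I]^{-s}$, the sum being over ideals of finite index. The estimates in~\cite{yun} depend on the singularities of $A$. The following one depends only on the degree.

\begin{lemma}\label{lem:zeta}
For every monic $\chi\in\Z[x]$ and $s>1$, one has $\zeta_\chi(s)\le\zeta(s)^{40\deg\chi}$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:zeta}:} The series factors over the maximal ideals of $A$. Each of these corresponds to a prime $p$ and an irreducible factor of $\chi$ modulo $p$. Let $e$ be the multiplicity of this factor, and $\mathbb F_q$ the residue field. It is enough to bound the local factor by $\exp(40e\,q^{-s})$.

By Hensel's lemma, the completed local ring is $W[y]/(f)$. Here $W$ is the unramified extension of $\Z_p$ with residue field $\mathbb F_q$, and $f$ is monic with $f\equiv y^e$ modulo $p$. As a $W$-module, a non-zero finite quotient of this ring is $E=\bigoplus_{i=1}^kW/p^{\lambda_i}$, for a partition $\lambda$ with $k\le e$ parts. Ideals with quotient $E$ correspond to orbits of $\mathrm{Aut}(E)$, acting freely, on pairs consisting of an endomorphism $\phi$ with $f(\phi)=0$ and a cyclic vector. The ring $\mathrm{End}(E)$ maps onto a product of matrix algebras over $\mathbb F_q$, whose sizes add up to $k$, with nilpotent kernel. Hence $|\mathrm{Aut}(E)|\ge2^{-k}|\mathrm{End}(E)|$, and the number of these ideals is at most
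$$
2^k\,|E|\;\PP(f(\phi)=0)
$$
where $\phi$ is uniform in $\mathrm{End}(E)$. If $f(\phi)=0$, then $\phi$ is nilpotent. Nilpotency has probability $q^{-k}$, because an $m\times m$ matrix over $\mathbb F_q$ is nilpotent with probability $q^{-m}$~\cite{fh}.

Conditionally on nilpotency, the law of $\phi$ is unchanged by adding $\mathrm{diag}(r_1,\ldots,r_k)$, with $r_i$ independent and uniform in $pW$. Lift $\phi$ to a $k\times k$ matrix $\tilde\phi$ over $W$, and put
$$
P(r)=\det f(\tilde\phi+\mathrm{diag}(r))=\prod_{f(z)=0}\det(\tilde\phi+\mathrm{diag}(r)-z)
$$
If $f(\phi+\mathrm{diag}(r))=0$, the $i$-th row of $f(\tilde\phi+\mathrm{diag}(r))$ is divisible by $p^{\lambda_i}$. Then $\val\,P(r)\ge|\lambda|$, where $\val(p)=1$. For any $z$ algebraic over $\Q_p$ and any integer $j\ge1$, the event $\val(r_k-z)>j-1$ has probability at most $q^{1-j}$. Thus
$$
\E\,2^{\val(r_k-z)/2}\le\sum_{j\ge1}2^{j/2}q^{1-j}<5
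$$
In the variable $r_k$, the polynomial $P$ has degree at most $e$. The coefficient of $r_k^e$ is the same polynomial for the upper left minor of size $k-1$, and is almost surely non-zero. Factor $P$ in $r_k$ and apply H\"older's inequality to its $e$ factors. By induction, $\E\,2^{\val P(r)/2e}\le5^k$. Markov's inequality then gives $\PP(f(\phi)=0)\le(5/q)^k2^{-|\lambda|/2e}$. Over partitions with $k\le e$ parts,
$$
\sum_\lambda2^{-|\lambda|/2e}\le\prod_{i=1}^k(1-2^{-i/2e})^{-1}\le\frac{(4e)^k}{k!}
$$
Since $|E|^{1-s}\le q^{k(1-s)}$, the local factor is at most $\sum_{k\ge0}(40e\,q^{-s})^k/k!$, as required.

\subsubsection{Frames}
Let $\chi_1,\ldots,\chi_J$ be the invariant factors of $\OO$, with $\chi_{j+1}\mid\chi_j$ and degrees $n_j\ge1$. One may assume they are monic integer polynomials with constant terms $\pm1$. Otherwise, the sum in (\ref{eq:mean}) is empty.

A \emph{frame} of $\gamma\in\GL(L)\cap\OO$ is a sequence of vectors $w_j\in L/L_{j-1}$, $1\le j\le J$, defined inductively as follows. First, $L_0=0$. Then, $w_j$ has annihilator $(\chi_j)$ in $\Q[x]$, where $x$ acts by $\gamma$, and $L_j/L_{j-1}=(L/L_{j-1})\cap\Q[\gamma]w_j$. A vector whose annihilator is the minimal polynomial generates a direct summand over $\Q$. So, at each step, $L/L_{j-1}$ has invariant factors $\chi_j,\ldots,\chi_J$. The only condition on $w_j$ is that it avoid at most $n$ proper subspaces, the kernels of $(\chi_j/\psi)(\gamma)$ for irreducible $\psi\mid\chi_j$.

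Quotients of $\R^n$ carry their Euclidean quotient norms. Let $b_j$ be the volume of the ball of radius $n^5$ in dimension $n_j+\cdots+n_J$. If $L$ has covering radius at most $2n$, so does $L/L_{j-1}$. The Voronoi cells of the permitted $w_j$ in this ball then cover the ball of radius $n^5-2n$, apart from $n$ slabs of width $4n$. Hence there are at least $b_j/(2\,\covol(L/L_{j-1}))$ such vectors. Dilating $L$ does not change $\GL(L)$. It follows that the left-hand side of (\ref{eq:mean}) is at most $2^{n+1}\mathcal I$, where
$$
\mathcal I=\int_{1\le\covol(L)\le2}\ \sum_{\gamma\in\GL(L)\cap\OO}\ \sum_{\text{frames}}F(\gamma)\prod_{j=1}^J\frac{\covol(L/L_{j-1})}{b_j}\,\mathbf 1\{\Vert w_j\Vert\le n^5\}\;dL
$$
and $dL$ is the Haar measure on $\GL(n,\R)/\GL(n,\Z)$.

\subsubsection{Unfolding}
Let $A_j=\Z[x]/(\chi_j)$, with unit $e_j$, and identify $\bigoplus A_j$ with $\Z^n$. Let $\gamma_0$ be multiplication by $x$, and $V_j$ the real span of $A_1,\ldots,A_j$. Let $U$ be the group of matrices which commute with $\gamma_0$, preserve each $V_j$, and act trivially on each $V_j/V_{j-1}$. This group is unipotent. Its Haar measure is normalised so that the integer matrices in its Lie algebra have covolume one.

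Call a lattice $\Lambda\subset\Q^n$ \emph{admissible} if $\gamma_0\Lambda=\Lambda$ and each $\Lambda_j=(\Lambda\cap V_j)/(\Lambda\cap V_{j-1})$ contains $A_j$. Write $\iota_j=[\Lambda_j:A_j]$, and let $U_\Lambda$ be the stabiliser of $\Lambda$ in $U$. Since the cyclic subspaces of a frame split off over $\Q$, every triple consisting of $L$, $\gamma$ and a frame has the form
$$
L=g\Lambda\hspace{1cm}\gamma=g\gamma_0g^{-1}\hspace{1cm}w_j=ge_j\bmod gV_{j-1}
$$
with $\Lambda$ admissible. The pair $(g,\Lambda)$ is unique up to $U(\Q)$. Thus, the set of triples is the disjoint union of the spaces $\GL(n,\R)/U_\Lambda$, over the $U(\Q)$-orbits $[\Lambda]$ of admissible lattices. If $D_j(g)$ is the covolume of the image of $g\Z^n$ in $\R^n/gV_{j-1}$, then
\begin{equation}\label{eq:covol}
\covol(L/L_{j-1})=D_j(g)/(\iota_j\cdots\iota_J)
\end{equation}

\begin{lemma}\label{lem:mass}
(a) In the coordinates $(\gamma,w_1,\ldots,w_J)$, the quotient measure on $\GL(n,\R)/U$ is $\nu(d\gamma)\prod_jdw_j/D_j(g)$.

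(b) For fixed $\Lambda_1,\ldots,\Lambda_J$, one has $\sum_{[\Lambda]}\vol(U/U_\Lambda)\le\prod_j(\iota_{j+1}\cdots\iota_J)$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:mass}:} The coefficient of $x^{n_j-1}$ in a product defines a unimodular bilinear form on $A_j$, for which $x$ is self-adjoint. Hence $\Hom_\Z(A_j,A_i)\simeq\Z[x,y]/(\chi_i(x),\chi_j(y))$, and $\partial=[\gamma_0,\cdot\,]$ becomes multiplication by $x-y$. Its cokernel $\Z[x]/(\chi_i,\chi_j)$ is torsion-free, because one of $\chi_i,\chi_j$ divides the other.

For (a), both measures are invariant, so it is enough to compare them at $g=1$. Let $\mathfrak z$ be the kernel of $\partial$ on $\mathfrak g$, and let a subscript $\Z$ indicate integer matrices. By torsion-freeness, the form $\tr(\gamma_0[Y,Y'])=\tr((\partial Y)Y')$ is unimodular on $\mathfrak g_\Z/\mathfrak z_\Z$. This lattice therefore has covolume one for $\nu$. Next, $\mathfrak z_\Z=\bigoplus_{i,j}\Hom_{\Z[x]}(A_j,A_i)$, and the terms with $i<j$ span the Lie algebra of $U$. For $i\ge j$, evaluation at $e_j$ identifies $\Hom_{\Z[x]}(A_j,A_i)$ with $A_i$. So the remaining terms have covolume one for $\prod dw_j$, which proves (a).

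For (b), use induction on $J$, the case $J=1$ being trivial. Let $V'$ be the span of $A_2,\ldots,A_J$, and $U'$ the corresponding group. From now on, restrict $\partial$ to $\Hom_\R(V',V_1)$, so that $U=\ker\partial\rtimes U'$. Fix the projection $\Lambda'$ of $\Lambda$ to $V'$, and put $\mathcal H=\Hom_\Z(\Lambda',\Lambda_1)$. Then $\Lambda$ is the sum of $\Lambda_1$ and the graph over $\Lambda'$ of a rational map $Y$. This map is defined modulo $\mathcal H$, and is subject to $\partial Y\in\mathcal H$. The rational points of $\ker\partial$ act by translating $Y$, and their orbits form the finite set
$$
\mathcal T=(\mathcal H\cap\mathrm{im}\,\partial)/\partial\mathcal H
$$
The group $U_\Lambda$ is an extension, by $\mathcal H\cap\ker\partial$, of the stabiliser in $U'_{\Lambda'}$ of a point of $\mathcal T$. Summing over the orbits of $U'_{\Lambda'}$ on $\mathcal T$, the classes $[\Lambda]$ above $[\Lambda']$ contribute
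\begin{equation}\label{eq:contribution}
|\mathcal T|\;\covol(\mathcal H\cap\ker\partial)\;\vol(U'/U'_{\Lambda'})
\end{equation}
Let $\bar{\mathcal H}$ be the image of $\mathcal H$ in $\mathrm{coker}\,\partial$. Normalise all covolumes to be one when $\Lambda=\Z^n$. In that case $|\mathcal T|=1$, by torsion-freeness. In general,
$$
\covol(\mathcal H\cap\ker\partial)\,\covol(\partial\mathcal H)=\covol(\mathcal H)=\covol(\mathcal H\cap\mathrm{im}\,\partial)\,\covol(\bar{\mathcal H})
$$
Hence $|\mathcal T|\,\covol(\mathcal H\cap\ker\partial)=\covol(\bar{\mathcal H})$. Under the trace pairing, the dual of $\bar{\mathcal H}$ is $\Hom_{\Z[x]}(\Lambda_1,\Lambda')$. Evaluation at $e_1$ identifies this dual with a sublattice of finite index in $\Lambda'$, equal to $\Lambda'$ when $\Lambda=\Z^n$. Therefore
$$
\covol(\bar{\mathcal H})\le1/\covol(\Lambda')=\iota_2\cdots\iota_J
$$
Inserting this into (\ref{eq:contribution}) completes the induction.

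\subsubsection{Conclusion of the proof}
On the support of the integrand of $\mathcal I$, by (\ref{eq:covol}) with $j=1$,
$$
\iota_1\cdots\iota_J\le|\det g|=\prod_j\Vert w_j\wedge\gamma w_j\wedge\cdots\wedge\gamma^{n_j-1}w_j\Vert\le(n^5e^{n^2})^n\le e^{2n^3}
$$
Keep this restriction and drop the one on $\covol(L)$. By (\ref{eq:covol}) and Lemma~\ref{lem:mass}(a), the factors $D_j(g)$ cancel, and the integral over $w_j$ is at most $b_j$. Lemma~\ref{lem:mass}(b) then gives
$$
\mathcal I\le\Big(\sum_{\iota_1\cdots\iota_J\le e^{2n^3}}\frac1{\iota_1\cdots\iota_J}\Big)\int_\OO F\,d\nu
$$
where the sum is over $(\Lambda_1,\ldots,\Lambda_J)$. The dual of $\Lambda_j$, for the unimodular form on $A_j$, is an ideal of $A_j$ of index $\iota_j$. By Lemma~\ref{lem:zeta}, the sum is at most $e^2\prod_j\zeta_{\chi_j}(1+n^{-3})\le e^2(1+n^3)^{40n}$. This proves (\ref{eq:mean}).

\subsection{Proof of Proposition \ref{prop:second}}
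The function $F$ is bi-$K$-invariant. On its support, $\Vert a(g)\Vert\le R_n$ and $\max|a_i(g)|\le14\log n$. By Proposition~\ref{prop:mean}, it is enough to prove
\begin{equation}\label{eq:goal}
\sum_\OO\int_\OO F\,d\nu\le n^{Cn}
\end{equation}
where $\OO$ runs over the classes which meet both $\GL(n,\Z)$ and the support of $F$.

For such a class, let $m=\deg\chi_1$. List the roots $z_1,\ldots,z_m$ of $\chi_1$ with multiplicity, and assign them integers $d_i\ge1$ such that $\chi_j=\prod_{d_i\ge j}(x-z_i)$. Arrange that $|z_1|\ge\cdots\ge|z_m|$, and that non-real roots come in adjacent conjugate pairs with equal $d_i$. Then $\sum d_i=n$ and $\dim\OO=n^2-\sum d_i^2$. Since $\chi_j/\chi_{j+1}$ has constant term $\pm1$ (with $\chi_{J+1}=1$),
\begin{equation}\label{eq:unit}
\prod_{i:\,d_i=j}|z_i|=1\hspace{1cm}\text{for each }j
\end{equation}
Let $h\in\mathfrak a_+$ consist of the numbers $\log|z_i|$, each repeated $d_i$ times. Let $\nn$ be the space of strictly block upper triangular matrices with block sizes $\mathbf d=(d_1,\ldots,d_m)$. Put
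$$
N=\dim\nn=\tfrac12\dim\OO\hspace{1cm}H=\frac12\sum_{i<j}\log|z_i/z_j|=\sum_{k=1}^m\log|z_1\cdots z_k|
$$

\subsubsection{Reduction to triangular matrices}
The next lemma is a form of parabolic descent. It shows that replacing eigenvalues by their moduli can only increase an orbital integral.

\begin{lemma}\label{lem:descent}
With $\kappa=\omega_n/\prod_i\omega_{d_i}$, one has $\int_\OO F\,d\nu\le\kappa\int_\nn F(e^h+Y)\,dY$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:descent}:} Merge the two blocks of each conjugate pair. Let $\mathfrak p=\mathfrak l+\nn'$ be the resulting block triangular algebra, and $K'$ the block diagonal subgroup of $K$. Let $\OO'\subset\mathfrak l$ be the product of the following classes: the scalar $z_i$ for a real root, and the class of size $2d_i$ annihilated by $(x-z_i)(x-\bar z_i)$ for a pair. Then $\dim\OO=\dim\OO'+2\dim\nn'$. Filtering each $\R[x]/(\chi_j)$ by its successive real factors shows that every element of $\OO$ is $K$-conjugate to some $\gamma\in\OO'+\nn'$.

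At such a point, $[\mathfrak p,\gamma]\subset T\OO'+\nn'$, and equality holds by counting dimensions. The formula $\varpi([Y,\gamma],Y')=\tr(YY')$ shows that $\nn'$ is orthogonal to $[\mathfrak p,\gamma]$. On the quotient $[\mathfrak p,\gamma]/\nn'$, $\varpi$ induces the symplectic form of $\OO'$. Moreover, the elementary matrices $E_{pq}\in\nn'$ are dual, up to sign, to the vectors $[E_{pq}-E_{qp},\gamma]$. Thus the conjugation map from $K\times_{K'}(\OO'+\nn')$ has Jacobian one above $\OO$, and
\begin{equation}\label{eq:descent}
\int_\OO F\,d\nu\le\vol(K/K')\int_{\OO'}\int_{\nn'}F(\gamma'+Y)\,dY\,\nu(d\gamma')
\end{equation}
The inner integral is bi-$K'$-invariant in $\gamma'$. In particular, each real $z_i$ may be replaced by $|z_i|$.

It remains to treat a block of size $2d$ with eigenvalues $z=\alpha\pm\sqrt{-1}\,y$. Its class is $\{\alpha+Y:Y^2=-y^2\}$. Allow also $y=0$, with $Y$ of rank $d$. The symmetric and skew parts of $Y$ anticommute. So, outside a null set, $Y$ is orthogonally conjugate to
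$$
\bigoplus_{i=1}^d\frac12\begin{pmatrix}0&t_i+u_i\\t_i-u_i&0\end{pmatrix}\hspace{1cm}t_1>\cdots>t_d>0,\quad u_i=(t_i^2+4y^2)^{1/2}
$$
with stabiliser $\{\pm1\}^d$. For skew matrices $\eta,\eta'$, the values of $\varpi$ on the vectors $[\eta,Y]$ and $\partial Y/\partial u_i$ are $\tr(Y[\eta,\eta'])$, $\tr(\eta\,\partial Y/\partial u_i)$, and zero between different $u_i$. They involve only the skew part of $Y$, which depends only on $u$. Taking the Pfaffian, the image of $\nu$ in the variables $u$ is a constant, independent of $y$, times
$$
\prod_{i<j}(u_i^2-u_j^2)\,du\le\prod_{i<j}(t_i^2-t_j^2)\,dt
$$
with equality when $y=0$. The $i$-th block of $\alpha+Y$ has determinant $|z|^2$ and squared Frobenius norm $2|z|^2+t_i^2$. Its singular values depend only on $|z|$ and $t_i$. Therefore, the integral of a non-negative bi-$\mathrm O(2d)$-invariant function does not decrease when $(\alpha,y)$ is replaced by $(|z|,0)$. Applying (\ref{eq:descent}) to this last class, with two scalar blocks of size $d$, proves the lemma.

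\subsubsection{Two bounds on orbital integrals}
The first bound below is effective for nearly regular classes, and the second for the others.

\begin{lemma}\label{lem:bounds}
There is an absolute constant $C_1\ge1$ such that
\begin{align}
\int_\OO F\,d\nu&\le n^{C_1\sum d_i^2}\,e^{-\rho(h)}\label{eq:boundA}\\
\int_\OO F\,d\nu&\le n^{-N}(\log n)^{C_1N}\label{eq:boundB}
\end{align}
\end{lemma}
\textbf{Proof of (\ref{eq:boundA}):} Let $\tilde F(g)$ be the probability that $|Tg|\le R_n+n^{-2}$, for $T$ uniform in $B_R$. By (\ref{eq:growth}), $\int_G\tilde F\le C$. By the triangle inequality, $F(g)\le\tilde F(gb)$ whenever $|b|\le n^{-2}$.

In the last integral of (\ref{eq:cartan}), applied to $\tilde F$, keep only the matrices $(e^h+Y)b$. Here $Y\in\nn$, while $b$ is block diagonal, upper triangular, of determinant one, and has entries within $n^{-5}$ of those of the identity. Such a $b$ has $|b|\le n^{-2}$ and at most $\sum d_i^2$ free entries. The Jacobian of $Y\mapsto Yb$ and the change in $e^\rho$ are both $1+o(1)$. The off-diagonal entries of $e^hb$ contribute the Jacobian $\prod|z_i|^{d_i(d_i-1)/2}$, which is $1$ by (\ref{eq:unit}). Hence
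$$
C\ge\omega_n\,e^{\rho(h)}\,n^{-C\sum d_i^2}\int_\nn F(e^h+Y)\,dY
$$
Since $\omega_d\ge n^{-Cd^2}$ for $d\le n$, Lemma~\ref{lem:descent} gives (\ref{eq:boundA}).\\[0.1cm]
\textbf{Proof of (\ref{eq:boundB}):} Let $\Delta(g)$ be the product, over $j<n$, of the norms of the exterior product of the first $j$ rows of $g$. Then $\Delta(g)\le e^{\rho(a(g))}$, and $\Delta(bgk)=\Delta(b)\Delta(g)$ for $b$ lower triangular and $k\in K$. The Gindikin--Karpelevich formula~\cite{helgason} (Chapter IV) states that, for $\varepsilon>0$,
\begin{equation}\label{eq:gk}
\int_\nn\Delta(1+Y)^{-1-\varepsilon}\,dY=c_{\mathbf d}(\varepsilon)=\prod_{(p,q)}\mathrm B\Big(\frac12,\frac{\varepsilon(q-p)}2\Big)
\end{equation}
where $(p,q)$ runs over the $N$ entries of $\nn$, and $\mathrm B$ is the Beta function. In particular, $c_{\mathbf d}(1)=\kappa$. Since $x\mathrm B(1/2,x)$ is increasing, $c_{\mathbf d}(\varepsilon)\le\varepsilon^{-N}c_{\mathbf d}(1)$ for $\varepsilon\le1$. Take $\varepsilon=1/\log n$.\\[0.1cm]
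\textbf{step 1:} $F$ is the matrix coefficient of a $K$-invariant unit vector in the regular representation. It is therefore bounded by Harish-Chandra's function~\cite{chh},
$$
F(g)\le\phi_0(g)\hspace{1cm}\text{where }\phi_\tau(g)=\int_K\Delta(kg)^{\tau-1}dk
$$
and $dk$ has mass one. Weyl invariance of spherical functions gives $\phi_\varepsilon=\phi_{-\varepsilon}$, so $\phi_0\le\phi_\varepsilon$ by the Cauchy--Schwarz inequality. In terms of upper unitriangular matrices $u$, the uniform measure on flags has density proportional to $\Delta(u)^{-2}$. Thus, for $a\in\mathfrak a_+$,
$$
\phi_\varepsilon(e^a)=e^{(\varepsilon-1)\rho(a)}\int\Delta(e^{-a}ue^a)^{\varepsilon-1}\Delta(u)^{-1-\varepsilon}du\ \Big/\int\Delta(u)^{-2}du
$$
Let $\mathbf e$ list the multiplicities of the entries of $a$. For these block sizes, write $u=u_1u_2$, with $u_1$ block diagonal and $u_2$ block unitriangular. Conjugation by $e^{-a}$ multiplies each minor of the first $j$ rows by a factor at most one, and the minors with factor one are those of $u_1$. Hence $\Delta(e^{-a}ue^a)\ge\Delta(u_1)$. Write $u_1=bk$, with $b$ lower triangular and $k$ block diagonal in $K$. Then $\Delta(u)=\Delta(u_1)\Delta(ku_2k^{-1})$. Integrating over $u_2$ by (\ref{eq:gk}), in both numerator and denominator,
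\begin{equation}\label{eq:xi}
F(e^a)\le e^{(\varepsilon-1)\rho(a)}\,c_{\mathbf e}(\varepsilon)/c_{\mathbf e}(1)\le\varepsilon^{-\#\{p<q:\,a_p\ne a_q\}}\,e^{(\varepsilon-1)\rho(a)}
\end{equation}
\textbf{step 2:} let $k'=n-\max d_i$, so that $N\ge nk'/2$. For $g=e^h+Y$ with $Y\in\nn$, at most $4k'$ entries of $a(g)$ are non-zero. This is trivial if $k'\ge n/2$. Otherwise, the largest block is unique, and (\ref{eq:unit}) shows that $g-1$ vanishes on it. Then $g-1$ has rank at most $2k'$, and $g^{\top}g-1$ has rank at most $4k'$.

Consequently, the number of pairs in (\ref{eq:xi}) is at most $8N$, and $\rho(a(g))\le CN\log n$ if $F(g)>0$. It follows that
$$
F(g)\le\varepsilon^{-8N}e^{CN}\Delta(g)^{-1-\varepsilon}
$$
Substitute $Y=e^hY'$. By (\ref{eq:unit}), $dY=e^{\rho(h)}dY'$, while $\Delta(g)=e^{\rho(h)}\Delta(1+Y')$. As $\rho(h)\ge0$, Lemma~\ref{lem:descent} and (\ref{eq:gk}) give
$$
\int_\OO F\,d\nu\le\kappa^2\,\varepsilon^{-9N}e^{CN}
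$$
\textbf{step 3:} one has $\kappa^2\le\prod_{(p,q)}C/(q-p)$. Each entry $(p,q)$ of $\nn$ has an index outside a fixed largest block, and $\sum_{q\ne p}\log(n/|q-p|)\le2n$ for each $p$. Thus $\prod(q-p)\ge n^Ne^{-2nk'}\ge n^Ne^{-4N}$. This gives $\kappa^2\le(C/n)^N$ and proves (\ref{eq:boundB}).

\subsubsection{Counting classes}
The proof of the next lemma groups polynomials by the approximate position of their roots (compare~\cite{dk}).

\begin{lemma}\label{lem:count}
The number of classes in (\ref{eq:goal}) with $H\le H_0$ is at most $n^{Cn}e^{H_0}$.
\end{lemma}
\textbf{Proof of Lemma \ref{lem:count}:} There are at most $2^n$ choices of $\mathbf d$, so it is enough to count the polynomials $\chi_1$ of a given degree $m$. Place each $\log z_i$, with imaginary part in $[0,2\pi)$, in a square of a grid of mesh $n^{-2}$. This divides the polynomials into at most $n^{Cn}$ groups. Fix one member of a group, with roots $z_i$. The difference $P$ of any two members satisfies
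$$
|P(w)|\le2\prod_i\big(|w-z_i|+2n^{-2}|z_i|\big)\le2\prod_i|w-z_i|\,\exp\big(2n^{-1}|w/z_i-1|^{-1/2}\big)
$$
because $\log(1+x)\le\sqrt x$. The mean of $|w/z_i-1|^{-1/2}$ over any circle centred at $0$ is at most $C$. Suppose $P$ has degree $m-k$. Jensen's formula on the circle $|w|=|z_k|$ then bounds its leading coefficient by $C|z_1\cdots z_k|$. As $|z_1\cdots z_k|\ge1$, the coefficient of $x^{m-k}$ takes at most $C|z_1\cdots z_k|$ values within the group, once the higher coefficients are fixed. So the group has at most $C^me^{H_0}$ members.

\subsubsection{Conclusion of the proof}
It will be shown that every class in (\ref{eq:goal}) satisfies
\begin{equation}\label{eq:each}
\int_\OO F\,d\nu\le n^{Cn}e^{-H}
\end{equation}
Weyl's inequality between eigenvalues and singular values gives $\Vert h\Vert\le R_n$. By the Cauchy--Schwarz inequality and Proposition~\ref{prop:volume},
\begin{equation}\label{eq:H}
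0\le H\le(m^3/12)^{1/2}R_n\le\big(\tfrac12+o(1)\big)\,mn\log n
\end{equation}
Put $k=n-m$. Then $\sum d_i^2\le(m-1)+(k+1)^2$, which implies both $\sum d_i^2\le3n+k^2$ and $N+n\ge m(n+k)/2$. Fix $\delta=1/(10C_1)$.

If $H\le(1-\delta)(N+n)\log n$, then (\ref{eq:each}) follows directly from (\ref{eq:boundB}).

Otherwise, $H>(1-\delta)\,m(n+k)\log n/2$. Comparison with (\ref{eq:H}) forces $k\le2\delta n$, and then $H\ge n^2\log n/4$. The vector $h$ consists of the $m$ numbers $\log|z_i|$ and $k$ further entries. For any real $y$, the triangle inequality gives $\sum_i|y-\log|z_i||\ge2H/n$. Therefore
$$
\rho(h)\ge H+kH/n\ge H+kn\log n/4
$$
Since $C_1k\le n/4$, (\ref{eq:each}) now follows from (\ref{eq:boundA}).

Finally, split the range (\ref{eq:H}) of $H$ into at most $n^3$ unit intervals. Lemma~\ref{lem:count} and (\ref{eq:each}) yield (\ref{eq:goal}).

\subsection{Proofs for Section \ref{sec:main}}
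\noindent\textbf{Proof of Proposition \ref{prop:gauss}:} The upper bound in (\ref{eq:balls}) holds for every $L$. For the lower bound, let $1\le R\le R_n$, and let $\mathcal N$ be the number of $T\in B_R$ with $TL=L'$. For fixed $L$ and random $L'$, (\ref{eq:first}) gives
$$
\E\,\mathcal N=\frac1\xi\int_{B_R}dg\hspace{1.5cm}\E\,\mathcal N^2=\E\,\mathcal N\sum_{\gamma\in\GL(L)}F(\gamma)
$$
Apply Proposition~\ref{prop:second} and Markov's inequality to each $R\in n^{-2}\Z\cap[1,R_n]$. There are at most $n^3$ such radii. Outside a set of lattices $L$ of probability $Ce^{-n}$, the last sum is at most $n^{Cn}$ for all of them. Then, by Proposition~\ref{prop:volume},
$$
\PP(d(L,L')\le R)\ge(\E\,\mathcal N)^2/\E\,\mathcal N^2\ge n^{-Cn}v(R)
$$
Monotonicity and (\ref{eq:growth}) extend (\ref{eq:balls}) to all $R\ge1$.

For $1\le t\le2s_n$, the upper bound in (\ref{eq:transition}) follows from $Z_X\le Z$ and (\ref{eq:Z}). For the lower bound, integrate over the ball of radius $R(t/2)$ and use (\ref{eq:balls}) and (\ref{eq:v}). Here $v(R(t/2))\le n^{Cn}$, by (\ref{eq:critical}) and the monotonicity of $\varphi+s\varphi'$.

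For $t\ge2s_n$, the lower bound comes from the ball of radius $r_n$. For the upper bound, write $d=d(L,L')$ and note that
$$
e^{-nd^2/2t}\le e^{-nr_n^2/2t}\big(1+e^{n(r_n^2-d^2)/4s_n}\big)
$$
The expectation of the bracket is at most $n^{Cn}$, by (\ref{eq:critical}) and the case $t=2s_n$.\\[0.1cm]
\textbf{Proof of Proposition \ref{prop:distance}:} By (\ref{eq:growth}), $\PP(d(L,L')\le r_n-1)\le v(R_n-1/2)\le e^{-n}$.

The upper bound requires the following Poincar\'e inequality, for bounded Lipschitz functions $\psi$ on $X$,
\begin{equation}\label{eq:gap}
\E|\nabla\psi|^2\ge\frac{(n-1)(n-2)}{16}\,\mathrm{Var}(\psi)
\end{equation}
Its proof is the usual one for property (T)~\cite{ht}, with attention to the dimension. Let $m=n-1$, and let $\pi$ be the representation of $\mathrm{SL}(m,\R)\ltimes\R^m\subset G$ on square-integrable functions of mean zero on $G/\GL(n,\Z)$. By Moore's ergodicity theorem~\cite{moore}, $\R^m$ has no non-zero invariant vector. So its projection-valued spectral measure can be pushed radially onto the unit sphere. Assume $\psi$ has mean zero and norm one. Being $K$-invariant, it has the uniform probability measure $d\theta$ as its spectral measure on the sphere. For $g\in\mathrm{SL}(m,\R)$ symmetric, the spectral measure of $\pi(g)\psi$ is then $\Vert g\theta\Vert^{-m}d\theta$. The Cauchy--Schwarz inequality gives $|\langle\pi(g)\psi,\psi\rangle|\le\int\Vert g\theta\Vert^{-m/2}d\theta$, whence
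$$
\Vert\pi(g)\psi-\psi\Vert_2^2\ge\int\big(\Vert g\theta\Vert^{-m/2}-1\big)^2d\theta
$$
Take $g=e^{sY}$, with $Y$ symmetric and traceless, and let $s\to0$. The derivative of $\psi$ along $Y$ has squared norm at least
$$
\frac{m^2}4\int(\theta^\top Y\theta)^2\,d\theta=\frac{m}{2(m+2)}\,\tr(Y^2)
$$
Unit tangent vectors have $\tr(Y^2)=1/4$. Summing over $(m-1)(m+2)/2$ orthonormal directions proves (\ref{eq:gap}).

By the Gromov--Milman theorem~\cite{gm}, (\ref{eq:gap}) implies that, of two subsets of $X$ at distance $r$, one has probability at most $Ce^{-cnr}$. Let $L$ satisfy (\ref{eq:balls}), so that the ball of radius $R_n$ about $L$ has probability at least $n^{-Cn}$. Choose $r=C'\log n$, with $C'$ large enough that this exceeds $Ce^{-cnr}$. Then the complement of the ball of radius $R_n+r$ has probability at most $Ce^{-cnr}\le e^{-n}$. This proves (\ref{eq:main}).

For the last assertion, use (\ref{eq:first}) and (\ref{eq:cartan}). If $C$ is large enough, the expected number of $T$ with $TL=L'$, $|T|\le n$ and $S(a(T))\le n^2\ell/2-Cn\log n$ is at most $e^{-n}$. Since $S\le2\rho$, outside this event an optimal map has $2\rho(a(T))\ge(1/2-o(1))\,n^2\log n$. On the other hand, (\ref{eq:main}) gives $2\Vert\rho\Vert\Vert a(T)\Vert=(1/2+o(1))\,n^2\log n$. Thus the angle between $a(T)$ and $\rho$ tends to zero, while $\Vert a(T)\Vert/\Vert\rho\Vert\sim3\log n/n$. This completes the proof.

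\end{document}
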